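# Incremental Sparse Sketching against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

An incremental randomized sketch of a kernel matrix uses one new sparse random row per example. Its known guarantees require the examples to be independent of the earlier rows, which fails once the environment reacts to the learner. We determine what survives when an adversary sees every earlier row before choosing the next example. For every kernel, the sketch remains a regularized spectral approximation with distortion $\epsilon$ at all rounds. This takes $O(\Gamma/\epsilon^2)$ columns, up to additive logarithmic terms, where $\Gamma$ bounds the information gain. At fixed accuracy, each row needs only polylogarithmically many nonzeros. For $T$ examples in the unit ball of $\mathbb R^r$, with $r\ge2$ fixed, the sketch size has a sharp threshold at
$$\frac{(r-1)\ln T}{\epsilon-\ln(1+\epsilon)}.$$
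In contrast, relative Frobenius error does not survive: no method of decoding the sketches achieves it with $o(T)$ columns.

## 1. Introduction

An online kernel learner has to summarize its examples while continuing to act on the environment that produces them. Zhang & Liao (2019) proposed to maintain the summary $S^\top KS$, where $K$ is the kernel matrix and $S$ is a sparse Johnson–Lindenstrauss transform (SJLT) that grows by one row per example. Building on Wang et al. (2016), they obtained a relative Frobenius error bound, and they reported good performance in adversarial environments. But their bound treats $K$ as fixed, and their adversarial datasets do not react to the sketch. When predictions depend on the sketch and examples depend on predictions, $K$ depends on $S$. Only the newest row is independent of the example it multiplies. *Is that one fresh row enough to protect the sketch, and at what price?*

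For data fixed in advance, sparse sketches are well understood. After work of Nelson & Nguyen (2013) and Cohen (2016), Chenakkod et al. (2024) reached the optimal size $O(r/\epsilon^2)$ for $r$-dimensional subspaces with polylogarithmic sparsity. Heidary (2026) attained this size with sparsity $O(\epsilon^{-1}\log r)$. These results require independence between data and sketch. At the other extreme, a fixed sketch can be broken by adaptive queries (Hardt & Woodruff, 2013; Cohen & Stemmer, 2026). Online row sampling (Cohen et al., 2016; Goranci et al., 2026) gives spectral guarantees by a different mechanism, with probabilities computed from the data.

The closest work concerns fresh *dense* rows. Li (2024) proved a sequential Johnson–Lindenstrauss lemma for one direction. In the analysis of ensemble sampling, Janz et al. (2024) obtained constant distortion in all directions with $O(r\log T)$ columns; see also Li et al. (2024) and Janz et al. (2026). Their covering argument needs a failure probability exponentially small in $r$ for each direction, which very sparse rows do not provide. It also does not apply directly to infinite-dimensional kernels. Lattimore (2023) showed that adaptive covariates force a log-determinant term in confidence bounds for regression. Read as a statement about one column of a sketch, this points to the order $r\log T$, but does not give the dependence on $\epsilon$ or the constant.

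In this paper, we answer the question with three results.

- **The spectral guarantee survives.** For every kernel, the SJLT withstands adaptive examples with a size linear in the information gain and no logarithmic factor multiplying it (Theorem 1).
- **Its price can be computed exactly.** In fixed dimension, the upper bound and an explicit attack meet at the threshold displayed above (Theorem 2). The attack applies to all centered isotropic unit rows, so dense rows do no better.
- **The relative Frobenius guarantee is lost.** One adaptive choice forces an error ratio $\Omega(T/s)$ for sketch size $s$ (Theorem 3).

## 2. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\dagger$ for the pseudoinverse. Scalar functions act on symmetric matrices through their eigenvalues. The divided difference of $g$ is $g[x,y]=(g(x)-g(y))/(x-y)$, with $g[x,x]=g'(x)$. Throughout, $\epsilon,\delta\in(0,1/2]$ and
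$$h(x)=x-\ln(1+x),\qquad\text{so that}\qquad \epsilon^2/3\le h(\epsilon)\le\epsilon^2/2 .$$

### 2.1. Incremental Randomized Sketches

Let $\kappa$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H_\kappa$, and let $K_t$ be the kernel matrix of $x_1,\dots,x_t$. Let $d$ divide $s$, and split the coordinates of $\mathbb R^s$ into $d$ equal blocks. An *SJLT row* $\xi$ (Kane & Nelson, 2014) has one entry $\pm d^{-1/2}$ in each block, with independent uniform positions and signs. Thus
$$\mathbb E\xi=0,\qquad \mathbb E\xi\xi^\top=I/s,\qquad\|\xi\|=1.\tag{1}$$
Let $S_t$ have rows $\xi_1^\top,\dots,\xi_t^\top$, and let $C_{\rm m}$ consist of the columns of $K_t$ at some landmark examples. The sketches of Zhang & Liao (2019) are
$$\Phi_{\rm pp}=S_t^\top K_tS_t,\qquad \Phi_{\rm pm}=S_t^\top C_{\rm m}.$$
They approximate $K_t$ by $K_{\rm sk}=C_{\rm m}\Phi_{\rm pm}^\dagger\Phi_{\rm pp}(\Phi_{\rm pm}^\top)^\dagger C_{\rm m}^\top$. Their benchmark is the modified Nyström approximation $K_{\rm mod}$ (Wang & Zhang, 2013), the matrix of the form $C_{\rm m}FC_{\rm m}^\top$ nearest to $K_t$ in Frobenius norm.

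### 2.2. Adaptive Environments

Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$ and the adversary's private randomness. An *adaptive adversary* chooses any $\mathcal F_{t-1}$-measurable example $x_t$. The row $\xi_t$ is then drawn independently of $\mathcal F_{t-1}$. This calls for fresh random bits, since the seed of a hash function could be learned.

Let $\varphi_t=\kappa(\cdot,x_t)$. Over any finite horizon, Gram–Schmidt orthogonalization gives $\varphi_t$ coordinates in some $\mathbb R^n$ that are $\mathcal F_{t-1}$-measurable. Our general bounds depend on neither $n$ nor the horizon, so they extend to infinite streams. For $\lambda>0$, define
$$\Sigma_t=\sum_{i\le t}\varphi_i\varphi_i^\top,\qquad V_t=\lambda I+\Sigma_t,\qquad Z_t=\sum_{i\le t}\varphi_i\xi_i^\top,$$
$$E_t=Z_tZ_t^\top-\Sigma_t,\qquad M_t=V_t^{-1/2}E_tV_t^{-1/2}.$$
Then $\Phi_{\rm pp}=Z_t^\top Z_t$. We call $\|M_t\|$ the *distortion*. It is at most $\epsilon$ exactly when every $g\in\mathcal H_\kappa$, with values $\mathbf g=(g(x_i))_{i\le t}$, satisfies
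$$\big|\|S_t^\top\mathbf g\|^2-\|\mathbf g\|^2\big|\le\epsilon\big(\|\mathbf g\|^2+\lambda\|g\|_{\mathcal H_\kappa}^2\big).$$
Because $\|\xi_t\|=1$,
$$E_t=E_{t-1}+\varphi_t(Z_{t-1}\xi_t)^\top+(Z_{t-1}\xi_t)\varphi_t^\top.\tag{2}$$
The *leverage* of round $t$ is $\ell_t=\varphi_t^\top V_t^{-1}\varphi_t\in[0,1)$. The *information gain*, without the customary factor $1/2$, is
$$\gamma_t=\ln\det(I+K_t/\lambda)=-\sum_{i\le t}\ln(1-\ell_i),$$
so $\gamma_t-\gamma_{t-1}\ge\ell_t$.

## 3. A Soft Barrier for Incremental Sketching

In this section, we construct a potential that controls the distortion and bound its change under one random update. Moving a barrier ahead of the spectrum is an idea of Batson et al. (2012), applied to random updates by Srivastava & Vershynin (2013). A sparse update can jump over a pole, so we replace the pole by exponential growth. We also let the barrier move further at a cost, as in the Amemiya formula for an Orlicz norm.

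Fix $\eta\in(0,1/100]$ and $D\ge1$. Put
$$L=\ln(4s/\delta),\qquad\theta=L/\eta,\qquad\alpha=\theta/\epsilon,\qquad B=D/\eta^2,$$
and assume throughout this section that
$$s\ge100\,\eta^{-5}(D+L)/\epsilon^2.\tag{3}$$
Define
$$f(x)=2\int_0^\theta e^{-\tau}(\cosh\tau x-1)\frac{d\tau}{\tau},\qquad p(x)=|f'(x)|,\qquad k(x)=xf'(x)-f(x).$$
Both $f$ and $k$ are even power series with nonnegative coefficients that vanish at $0$. Hence they are convex, and $f,k,p,f''$ increase with $|x|$. For $|x|<1$, letting $\theta\to\infty$ shows that $f(x)\le-\ln(1-x^2)$ and $p(x)\le2|x|/(1-x^2)$.

**Lemma 1** (Scalar Properties). *For all real $x,y$:*

1. *$f'[x,y]\le2+p(x)+p(y)+p(x)p(y)$ and $f''(x)\le\theta(p(x)+2)$.*
2. *$(1-\eta)p(x)\le k(x)+1/\eta$ and $p(x)\le3\eta+xf'(x)/\eta$.*
3. *If $k(x)\le B$, then $p(x)\le2B$ and $|x|\le1+\eta$.*

*Proof.* Let $G(x)=\int_0^\theta e^{-\tau(1-x)}d\tau$. Then $f'(x)=G(x)-G(-x)$, $G(-|x|)\le1$ and $G(|x|)\le1+p(x)$. Moreover,
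$$G[x,y]=\iint_{a,b\ge0,\ a+b\le\theta}e^{-a(1-x)-b(1-y)}\,da\,db\le G(x)G(y).$$
By rearrangement,
$$f'[x,y]\le G(x)G(y)+G(-x)G(-y)\le(1+p(x))(1+p(y))+1.$$
Also $f''(x)\le\theta(G(x)+G(-x))$. This proves part 1.

The tangent inequality for $f$ at $|x|$ gives $(1-\eta)p(x)\le k(x)+f(1-\eta)$, and $f(1-\eta)\le\ln(1/\eta)$. The other inequality in part 2 follows by separating the cases $|x|\le\eta$ and $|x|>\eta$.

If $k(x)\le B$, part 2 gives $p(x)\le2B$. Finally, $p(1+\eta)\ge(e^L-1)/\eta-1>2s\ge2B$. ∎

We use the following theorem of Stahl (2013), formerly the Bessis–Moussa–Villani conjecture. For symmetric matrices $X,\Delta$, there is a positive measure $\mu$ on $[\lambda_{\min}(\Delta),\lambda_{\max}(\Delta)]$ such that $\operatorname{tr}e^{X+t\Delta}=\int e^{tv}d\mu(v)$ for all real $t$. The usual statement has a semidefinite $\Delta$; adding a multiple of $I$ gives this form.

**Lemma 2** (Matrix Properties).

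1. *Let $E$ be symmetric, $V\succ0$, $c\ge0$ and $V_+\succeq V+c\varphi\varphi^\top$. Put $X=V_+^{-1/2}EV_+^{-1/2}$ and $u=V_+^{-1/2}\varphi$. For $g\in\{f,k\}$,*
$$\operatorname{tr}g(X)+c\,u^\top Xg'(X)u\le\operatorname{tr}g(V^{-1/2}EV^{-1/2}).$$
2. *Let $X$ be symmetric, $P=p(X)$ and $2\theta\|u\|\|y\|\le\eta$. Then*
$$\operatorname{tr}f(X+uy^\top+yu^\top)=\operatorname{tr}f(X)+W_1+W_2,$$
*where $W_1=2u^\top f'(X)y$, $\ 0\le W_2\le(\|P\|+2)\|u\|\|y\|$, and*
$$W_2\le e^\eta\big(y^\top Py+\|y\|^2/\eta\big)\big((1+\eta)\|u\|^2+2u^\top Pu\big).$$

*Proof.* For part 1, a congruence reduces to $V_+=I$, $E=X=\operatorname{diag}(x_i)$ and $V\preceq I-cuu^\top$. Let the subscript $J$ denote restriction to $J=\{i:x_i>0\}$. By the Courant–Fischer theorem, the $|J|$ largest generalized eigenvalues of $(X,V)$ dominate, in order, those of $(X_J,V_J)$. The latter are the eigenvalues of
$$X_J^{1/2}(V_J)^{-1}X_J^{1/2}\succeq X_J^{1/2}(I+cu_Ju_J^\top)X_J^{1/2}.$$
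Since $g$ is increasing and convex on $[0,\infty)$, they contribute at least
$$\sum_{i\in J}g\big(x_i(1+cu_i^2)\big)\ge\sum_{i\in J}\big(g(x_i)+cu_i^2x_ig'(x_i)\big).$$
Apply the same argument to $-X$ and add.

For part 2, let $\Delta=uy^\top+yu^\top$ and $\chi(t)=\operatorname{tr}f(X+t\Delta)$. Apply Stahl's theorem to $\operatorname{tr}e^{\pm\tau(X+t\Delta)}$ for $\tau\le\theta$. Since $\theta\|\Delta\|\le\eta$, we get $0\le\chi''(t)\le e^\eta\chi''(0)$ on $[0,1]$. Hence $0\le W_2\le e^\eta\chi''(0)/2$.

In an eigenbasis of $X$, the Daleckii–Krein formula gives $\chi''(0)=\sum_{i,j}f'[x_i,x_j]\Delta_{ij}^2$. The bound $f'[x_i,x_j]\le\theta(\|P\|+2)$ yields the first estimate on $W_2$. The other bound in Lemma 1(1) yields
$$\begin{aligned}\tfrac12\chi''(0)&\le\|\Delta\|_{\rm F}^2+\|P^{1/2}\Delta\|_{\rm F}^2+\tfrac12\|P^{1/2}\Delta P^{1/2}\|_{\rm F}^2\\&\le4\|u\|^2\|y\|^2+(1+\eta)\|u\|^2y^\top Py+(1+\eta^{-1})\|y\|^2u^\top Pu+2(u^\top Pu)(y^\top Py).\end{aligned}$$
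A term-by-term comparison gives the second estimate. ∎

For a barrier level $\psi>0$, write $M=V^{-1/2}EV^{-1/2}$ and define
$$U(E,V,\psi)=\min_{z\ge\psi}\Big\{z-\psi+\frac zB\operatorname{tr}f(M/z)\Big\}.$$
The expression in braces is jointly convex in $(E,z)$, so $U$ is convex in $E$. Its derivative in $z$ is $1-\operatorname{tr}k(M/z)/B$. At a minimizer $z_0$ we therefore have, using Lemma 1(3),
$$\operatorname{tr}k(M/z_0)\le B,\qquad\|M\|\le(1+\eta)z_0\le(1+\eta)(\psi+U).\tag{4}$$

**Lemma 3** (One-Step Bound). *Let $V\succ0$, $V_+\succeq V+\varphi\varphi^\top/6$, $\psi_+\ge\psi\ge\eta\epsilon$ and $\rho\in[1,2]$. Let $b$ be a centered random vector. Suppose that $u=V_+^{-1/2}\varphi$ and $y=V_+^{-1/2}b$ satisfy*
$$\mathbb Eyy^\top\preceq\frac\rho sI,\qquad\mathbb E\|y\|^2\le\frac Ds,\qquad\|u\|\|y\|\le\frac{\eta^3\epsilon}{2L},\qquad\psi_+-\psi\ge(1+16\eta)\frac{\rho\|u\|^2}{s\psi_+}.$$
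*Then $U=U(E,V,\psi)$ and $U_+=U(E+\varphi b^\top+b\varphi^\top,V_+,\psi_+)$ satisfy*
$$\mathbb E\,e^{\alpha(U_+-2\eta\psi_+)}\le e^{\alpha(U-2\eta\psi)}.$$

*Proof.* Let $z_0$ attain $U$. Put
$$z=z_0+\psi_+-\psi,\qquad X=V_+^{-1/2}EV_+^{-1/2}/z,\qquad P=p(X),$$
$$\omega=\operatorname{tr}k(X)/B,\qquad A=\alpha z/B.$$
Lemma 2(1) and (4) give $\operatorname{tr}k(X)\le\operatorname{tr}k(M/z)\le B$. Thus $\omega\le1$ and $\|P\|\le2B$. By convexity in $z$, and then Lemma 2(1),
$$\begin{aligned}z_0\operatorname{tr}f(M/z_0)&\ge z\operatorname{tr}f(M/z)+(\psi_+-\psi)\operatorname{tr}k(M/z)\\&\ge z\operatorname{tr}f(X)+\tfrac z6u^\top Xf'(X)u+(\psi_+-\psi)B\omega.\end{aligned}$$
Use $z$ as a candidate in the definition of $U_+$. Since $z\ge\eta\epsilon$, Lemma 2(2) applies to $u$ and $y/z$, and
$$\alpha(U_+-U)\le A(W_1+W_2)-\tfrac A6u^\top Xf'(X)u-\alpha\omega(\psi_+-\psi).\tag{5}$$

Let $\beta=z^{-2}\,\mathbb E[y^\top Py+\|y\|^2/\eta]$. Lemma 1(2) gives
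$$\beta\le\frac{\rho\operatorname{tr}k(X)+2D/\eta}{(1-\eta)sz^2}\le\frac{\rho B(\omega+2\eta)}{(1-\eta)sz^2}\le\frac{3B}{sz^2}.\tag{6}$$
By (3), it follows that $\beta\le\eta/30$ and $A\beta\le1/16$.

Both $A|W_1|$ and $AW_2$ are at most $4\alpha\|u\|\|y\|\le\eta$. Also $\mathbb EW_1=0$, and Cauchy–Schwarz gives $\mathbb EW_1^2\le4\beta\,u^\top Pu$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\begin{aligned}\ln\mathbb Ee^{A(W_1+W_2)}&\le A(1+2\eta)\mathbb EW_2+2A^2\mathbb EW_1^2\\&\le A\beta\big[(1+5\eta)\|u\|^2+3u^\top Pu\big]\\&\le A\beta(1+14\eta)\|u\|^2+\frac{3A\beta}{\eta}u^\top Xf'(X)u,\end{aligned}$$
where the last step is Lemma 1(2). The final term is absorbed by the middle term of (5), because $3\beta/\eta<1/6$. By (6), $z\ge\psi_+$ and the hypothesis on $\psi_+-\psi$, the other term is at most $\alpha(\omega+2\eta)(\psi_+-\psi)$. Substitution in (5) cancels $\omega$ and proves the lemma. ∎

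## 4. Application to Online Kernel Learning

Before bounding the distortion, we record three standard consequences of such a bound. They are deterministic, so they hold however the examples were chosen. Let $\kappa_x=(\kappa(x,x_i))_{i\le t}$. The predictive variance used in confidence-based kernel learning, and its sketched version, are
$$\sigma^2(x)=\kappa(x,x)-\kappa_x^\top(K_t+\lambda I)^{-1}\kappa_x,$$
$$\hat\sigma^2(x)=\kappa(x,x)-\kappa_x^\top S_t(\Phi_{\rm pp}+\lambda I)^{-1}S_t^\top\kappa_x.$$

**Proposition 1** (Uses of the Sketch). *If $\|M_t\|\le\epsilon$, then:*

1. *$|\lambda_i(\Phi_{\rm pp})-\lambda_i(K_t)|\le\epsilon(\lambda_i(K_t)+\lambda)$ for all $i$, with decreasingly ordered spectra padded by zeros.*
2. *$0\preceq K_t-K_tS_t\Phi_{\rm pp}^\dagger S_t^\top K_t\preceq\frac{\epsilon\lambda}{1-\epsilon}I$.*
3. *$(1-\epsilon)\hat\sigma^2(x)\le\sigma^2(x)\le(1+\epsilon)\hat\sigma^2(x)$ for all $x$.*

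*Proof.* On $\mathcal H_\kappa$ we have $(1-\epsilon)V_t\preceq Z_tZ_t^\top+\lambda I\preceq(1+\epsilon)V_t$. Monotonicity of eigenvalues gives part 1. Let $Q$ project onto $\ker Z_t^\top$. The matrix in part 2 is the Gram matrix of the vectors $Q\varphi_i$, and its norm is $\|Q\Sigma_tQ\|\le\epsilon\lambda/(1-\epsilon)$. Finally, $\sigma^2(x)$ and $\hat\sigma^2(x)$ are the quadratic forms of $\lambda V_t^{-1}$ and $\lambda(Z_tZ_t^\top+\lambda I)^{-1}$ at $\kappa(\cdot,x)$. ∎

A learner that selects its next example using $\hat\sigma$ is itself an adaptive adversary for its sketch. Guarantees for fixed data do not cover even this benign case.

## 5. Theoretical Analysis

In this section, we bound the distortion, locate the threshold for the sketch size, and show that relative Frobenius error is unattainable. We then discuss the cost of an update.

### 5.1. Spectral Preserving Property

We first show that the adversary cannot overload any one column of the sketch. The argument is a sparse variant of the self-normalized bound of Abbasi-Yadkori et al. (2011).

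**Lemma 4** (Column Bounds). *Let $q_{t,j}=\|V_t^{-1/2}Z_te_j\|^2$ and $L=\ln(4s/\delta)$. With probability at least $1-\delta/2$, for all $t$ and $j$,*
$$q_{t,j}\le\frac{2\gamma_t}s+\frac{2L}d,\qquad\sum_{i=1}^sq_{t,i}\le\gamma_t+\frac{2L}d.$$

*Proof.* Put $a_j=\varphi_t^\top V_t^{-1}Z_{t-1}e_j$. The Sherman–Morrison formula gives
$$q_{t,j}-q_{t-1,j}=-\frac{a_j^2}{1-\ell_t}+2a_j\xi_{t,j}+\ell_t\xi_{t,j}^2.$$
Condition on $\mathcal F_{t-1}$ and on the support of $\xi_t$. The variables $\exp(\frac d2(q_{t,j}-q_{t-1,j}))$ are then independent. Off the support, they are at most $1$. On the support, their means are at most
$$e^{-da_j^2/2}\cosh(\sqrt d\,a_j)\,e^{\ell_t/2}\le e^{\ell_t/2}\le1+\ell_t.$$
The support has $d$ elements and contains a given $j$ with probability $d/s$. Hence
$$\exp\Big(\frac d2q_{t,j}-\frac ds\gamma_t\Big)\quad\text{and}\quad\exp\Big(\frac d2\Big(\sum_iq_{t,i}-\gamma_t\Big)\Big)$$
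are supermartingales starting at $1$. By Ville's inequality, the probability that one of these $s+1$ processes ever exceeds $e^L$ is at most $\delta/2$. ∎

**Theorem 1** (Spectral Preserving Property). *Let $\Gamma\ge1$ and $L=\ln(4s/\delta)$, and use SJLT rows with $d$ blocks. Assume one of the following.*

*(a) The kernel is arbitrary and, for a sufficiently large absolute constant $C$,*
$$s\ge C\,\frac{\Gamma+L}{\epsilon^2},\qquad d\ge C\Big(L^2+\frac{L^{3/2}}\epsilon\Big).$$

*(b) We have $\dim\mathcal H_\kappa\le r$ and $\kappa(x,x)\le\lambda$ for all $x$. For some $\nu>0$ and a sufficiently large $C_\nu$ depending only on $\nu$,*
$$s\ge(1+\nu)\frac{\Gamma}{h(\epsilon)}+C_\nu\frac{r\ln d+L}{\epsilon^2},\qquad d\ge C_\nu\Big(L^2+\frac{L^{3/2}}\epsilon\Big).$$

*Then, against every adaptive adversary, with probability at least $1-\delta$, we have $\|M_t\|\le\epsilon$ simultaneously at all rounds with $\gamma_t\le\Gamma$.*

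*Proof.* In case (a), take $\eta=1/100$ and $D=\Gamma+1$. In case (b), take $D=2r$ and choose $\eta\le1/100$ with $(1+20\eta)/(1-16\eta)\le1+\nu$. For large enough constants, (3) holds, $s\ge2\Gamma/\epsilon^2$, and $d\ge100\eta^{-6}(L^2+L^{3/2}/\epsilon)$. With $q=\epsilon^2+2L/d$, the last inequality implies
$$\sqrt{6q/d}\le\eta^3\epsilon/(2L).\tag{7}$$

*Barrier levels.* Call round $t$ *light* if $\ell_t\le d^{-2}$, and *heavy* otherwise. Charge $c_t=\ell_t$ to a light round and $c_t=6\ell_t$ to a heavy one. Define the $\mathcal F_{t-1}$-measurable level $\psi_t>0$ by
$$h(\psi_t)=h(\eta\epsilon)+\frac{1+20\eta}s\sum_{i\le t}c_i.$$
Suppose $\gamma_t\le\Gamma$. In case (a), the total charge is at most $6\Gamma$.

In case (b), let there be $N$ heavy rounds so far, with total leverage $H$. Deleting the light rounds can only increase the remaining leverages. The arithmetic–geometric mean inequality for the determinant then gives
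$$N/d^2\le H\le r\ln(1+N/r).$$
Since $\ln(1+x)\le\sqrt x$, we get $N/r\le d^4$ and $H\le5r\ln d$. The total charge is therefore at most $\Gamma+25r\ln d$.

In both cases, the assumption on $s$ gives
$$h(\psi_t)\le h(\eta\epsilon)+(1-16\eta)h(\epsilon)\le h((1-5\eta)\epsilon),$$
where we used $h'(x)\le x$ and $h(\epsilon)\ge\epsilon^2/3$. Thus
$$\gamma_t\le\Gamma\quad\Longrightarrow\quad\psi_t\le(1-5\eta)\epsilon.\tag{8}$$

*Good times.* Let $U_t=U(E_t,V_t,\psi_t)$, so that $U_0=0$. Call $t$ *good* if $\gamma_t\le\Gamma$, $U_t\le3\eta\epsilon$, and the bounds of Lemma 4 hold at $t$. At a good time, (4) and (8) give
$$\|M_t\|\le(1+\eta)(\psi_t+3\eta\epsilon)\le\epsilon.$$
Consequently, with $\rho=(1+2\eta)(1+\psi_t)\le2$,
$$Z_tZ_t^\top\preceq\rho V_t,\qquad\operatorname{tr}(Z_t^\top V_t^{-1}Z_t)\le D,\qquad\max_j\|V_t^{-1/2}Z_te_j\|^2\le q.\tag{9}$$
These inequalities persist when $V_t$ is replaced by a larger matrix. We claim that if $t-1$ is good, then
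$$\mathbb E\big[e^{\alpha(U_t-2\eta\psi_t)}\mid\mathcal F_{t-1}\big]\le e^{\alpha(U_{t-1}-2\eta\psi_{t-1})}.\tag{10}$$

We apply Lemma 3, taking $\rho$ from time $t-1$. Its first two hypotheses follow from (9) whenever $V_+\succeq V_{t-1}$ and $b=Z_{t-1}\zeta$ with $\mathbb E\zeta\zeta^\top=I/s$. By convexity of $h$,
$$\psi_+-\psi\ge\frac{1+\psi_+}{\psi_+}\big(h(\psi_+)-h(\psi)\big).$$
So, for $\psi\ge\psi_{t-1}$, its fourth hypothesis holds whenever $h(\psi_+)-h(\psi)\ge(1+20\eta)\|u\|^2/s$.

*Light rounds.* Take $V_+=V_t$, $\varphi=\varphi_t$ and $b=Z_{t-1}\xi_t$. Then $\|u\|^2=\ell_t\le d^{-2}$, and $\|y\|\le\sqrt{dq}$ by the triangle inequality. The third hypothesis follows from (7). Lemma 3 and (2) give (10).

*Heavy rounds.* We compare $\xi_t$ with a row of the unblocked sketch of Dasgupta et al. (2010). Let $\zeta_1,\dots,\zeta_d$ be independent and uniform on $\{\pm e_1,\dots,\pm e_s\}$. In each block, let $\sqrt d\,\xi_t$ copy the first $\zeta_i$ that falls there, or use an independent draw if none does.

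Given which blocks the $\zeta_i$ fall in, $\xi_t$ has the SJLT law, and the uncopied $\zeta_i$ are centered and independent of it. Each block is hit with probability $\pi_d=1-(1-1/d)^d\ge1-1/e$. Hence
$$\xi_t=\mathbb E\Big[\frac1{\pi_d\sqrt d}\sum_{i=1}^d\zeta_i\ \Big|\ \xi_t\Big].$$
The update (2) is affine in $\xi_t$, and $e^{\alpha U}$ is convex in $E$. By Jensen's inequality, it suffices to prove (10) with $\xi_t$ replaced by this normalized sum in (2).

Add its $d$ terms one at a time, keeping $Z_{t-1}$ fixed. At step $i$, use
$$\varphi=\frac{\varphi_t}{\pi_d\sqrt d},\qquad b=Z_{t-1}\zeta_i,\qquad V_+=V^{(i)}=V_{t-1}+\Big(\frac12+\frac i{2d}\Big)\varphi_t\varphi_t^\top,$$
starting from $V^{(0)}=V_{t-1}$. Raise $h(\psi)$ from $h(\psi_{t-1})$ to $h(\psi_t)$ in $d$ equal increments.

Since $\pi_d^2>1/3$, we have $V^{(i)}\succeq V^{(i-1)}+\varphi\varphi^\top/6$. Since $V^{(i)}\succeq V_t/2$, we have $\|u\|^2\le6\ell_t/d$, which gives the fourth hypothesis. The third follows from $\|y\|^2\le q$ and (7). As $V^{(d)}=V_t$, applying Lemma 3 $d$ times proves (10).

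*Stopping.* Let $\tau$ be the first time that is not good. Apply Ville's inequality to the process in (10), stopped at $\tau$. With probability at least $1-e^{-L}$,
$$U_t\le2\eta\psi_t+L/\alpha=2\eta\psi_t+\eta\epsilon\qquad\text{for all finite }t\le\tau.$$
On this event and the event of Lemma 4, (8) shows that a finite $\tau$ must have $\gamma_\tau>\Gamma$. Since $\gamma_t$ is nondecreasing, every time with $\gamma_t\le\Gamma$ is good. ∎

**Remark 1.** Part (a) involves neither the horizon, the dimension nor the norms of the examples, except through $\Gamma$. For the Gaussian kernel on a bounded subset of $\mathbb R^m$, with fixed $\lambda$, we have $\gamma_T=O(\ln^{m+1}T)$ (Srinivas et al., 2010). For fixed $m,\epsilon,\delta$, it then suffices to use $O(\ln^{m+1}T)$ columns and $O((\ln\ln T)^2)$ nonzeros per row.

**Remark 2.** A fixed $r$-dimensional subspace is the case $\Sigma_T=I_r$, $\lambda=1$, $\gamma_T=r\ln2$. There the leading term in (a) is the optimal $O(r/\epsilon^2)$. Our sparsity exceeds that of Heidary (2026) for fixed data by a factor $O(L)$. We do not know whether adaptivity requires any such loss. We have not optimized $C$ or $C_\nu$.

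### 5.2. Sharp Threshold for the Sketch Size

The attack in the next theorem always presents an example orthogonal to the most overestimated direction. That direction keeps its error, while the fresh row creates a slightly worse direction nearby.

**Theorem 2** (Sharp Threshold). *Consider the linear kernel on the unit ball of $\mathbb R^r$, with $\lambda=1$. Fix $r\ge2$, $\epsilon\in(0,1/2]$ and $\nu\in(0,1)$, and let $T\to\infty$.*

*(a) Suppose $s\ge(r-1+\nu)\ln T/h(\epsilon)$. For a suitable $C=C(r,\epsilon,\nu)$, the SJLT with $d\ge C\ln^2s$ satisfies $\max_{t\le T}\|M_t\|\le\epsilon$ with probability $1-o(1)$, uniformly over adaptive adversaries.*

*(b) Suppose $s\le(r-1-\nu)\ln T/h(\epsilon)$. For any row distribution satisfying (1), an adaptive adversary forces $\|M_T\|>\epsilon$ with probability $1-o(1)$.*

*Proof of (a).* Fix a small $\beta\in(0,1)$. Apply Theorem 1(b) to every regularizer $\lambda'=2^j\in[1,2T]$, with distortion $\epsilon/(1+2\beta)$, failure probability $s^{-2}$, slack $\beta$ in place of $\nu$, and
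$$\Gamma=(r-1)\ln(1+T)+\ln(1+1/\beta).$$
Its hypotheses hold for small $\beta$ and large $T$, because the second term in the bound on $s$ is $O(\ln s)=o(s)$. The total failure probability is $O(s^{-2}\ln T)=o(1)$.

Given $t\le T$, let $\sigma=\lambda_{\min}(\Sigma_t)$, and choose the smallest of these regularizers with $\lambda'\ge\beta\sigma$. The information gain at $\lambda'$ is at most $\Gamma$, since the smallest eigenvalue contributes at most $\ln(1+1/\beta)$. Also $\lambda'\le1+2\beta\sigma$. Therefore
$$\pm E_t\preceq\frac{\epsilon}{1+2\beta}(\Sigma_t+\lambda'I)\preceq\epsilon(\Sigma_t+I).\qquad∎$$

*Proof of (b).* Once the distortion exceeds $\epsilon$, the adversary *stops* and presents only zero vectors. We describe its play before then and show that it stops with probability $1-o(1)$.

*The attack.* First present each standard basis vector $N=\lceil\ln T\rceil$ times. Put
$$a=(r-1-\nu/2)\frac{\ln T}T,\qquad\ell=\frac a{1+a},\qquad\mu_t=\lambda_{\max}(M_t).$$
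At round $t>rN$, choose $v$ with $E_{t-1}v=\mu_{t-1}V_{t-1}v$ and $v^\top V_{t-1}v=1$. In the span of two bottom eigenvectors of $V_{t-1}$, choose $\varphi_t$ with
$$\varphi_t^\top v=0,\qquad\varphi_t^\top V_{t-1}^{-1}\varphi_t=a.$$
Each such round multiplies $\det V$ by $1+a$. Hence
$$\|\varphi_t\|^2\le a(\det V_{t-1})^{1/(r-1)}\le a\big((1+N)^rT^{r-1-\nu/2}\big)^{1/(r-1)}=o(1),$$
so the examples lie in the unit ball.

*One round.* Put $w=V_{t-1}^{-1}\varphi_t/\sqrt a$, and extend $v,w$ to a $V_{t-1}$-orthonormal basis. Replacing $w$ by $w/\sqrt{1+a}$ makes this basis $V_t$-orthonormal. Define
$$m_t=w^\top E_{t-1}w,\qquad y_t=v^\top Z_{t-1}\xi_t,\qquad y_t'=w^\top Z_{t-1}\xi_t.$$
By (2), the matrix of the form $E_t$ in the new basis differs from that of $E_{t-1}$ in the old basis only in the row and column of $w$. The difference has norm $O(\sqrt a)$, because $\|M_{t-1}\|\le\epsilon$. The new leading $2\times2$ block is
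$$\begin{pmatrix}\mu_{t-1}&\sqrt\ell\,y_t\\ \sqrt\ell\,y_t&m_t'\end{pmatrix},\qquad m_t'=\frac{m_t+2\sqrt a\,y_t'}{1+a}=m_t+O(\sqrt a).$$
This block is at most $\mu_tI$. Thus $0\le\mu_t-\mu_{t-1}=O(\sqrt a)$ and
$$(\mu_t-\mu_{t-1})(\mu_t-m_t')\ge\ell y_t^2.\tag{11}$$
Comparing traces gives
$$\operatorname{tr}M_t-\operatorname{tr}M_{t-1}=m_t'-m_t=2\sqrt a\,y_t'-am_t'.\tag{12}$$

Let $\rho_t=\|Z_{t-1}^\top v\|^2=1+\mu_{t-1}-\|v\|^2$, where $\|v\|^2\le1/N$. By (1), $\chi_t=sy_t^2/\rho_t$ lies in $[0,s]$ and has conditional mean $1$. Fix $\beta>0$ and put $b_t=\max(\mu_t,\beta)$. Combining (11) with $b_t^2\ge x(2b_t-x)$ at $x=\mu_t-m_t'$ gives
$$b_t^2(\mu_t-\mu_{t-1})\ge\ell y_t^2(2b_t-\mu_t+m_t')\ge\ell y_t^2(b_t+m_t').$$
The first inequality is immediate if its right side is negative. We conclude that
$$s\,\frac{b_t}{\rho_t}(\mu_t-\mu_{t-1})\ge\ell\chi_t+\frac{\ell\chi_tm_t'}{b_t}.\tag{13}$$

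*Summation.* All sums below run over the rounds after $rN$, up to stopping or $T$. The martingales $\sum\ell(\chi_t-1)$ and $\sum\ell(\chi_t-1)m_t$ have variance $O(Ta^2s^2)=o(1)$. The martingale $\sum\sqrt a\,y_t'$ has variance $O(aT)=O(\ln T)$. By Doob's inequality, with probability $1-o(1)$ all their partial sums are at most $(\ln T)^{3/4}$ in absolute value. Suppose this event holds and the adversary never stops.

Then $\sum\ell\chi_t=(1-o(1))aT$. Next, write
$$\ell\chi_tm_t'=\ell m_t'+\ell(\chi_t-1)m_t+\ell(\chi_t-1)(m_t'-m_t).$$
The partial sums of the first term are $o(\ln T)$, by (12) and $|\operatorname{tr}M_t|\le r$. Those of the second were just bounded. Those of the third are $O(Tsa^{3/2})=o(1)$. Since $1/b_t$ is nonincreasing and at most $1/\beta$, summation by parts gives $\sum\ell\chi_tm_t'/b_t=o(\ln T)$.

The sequence $\mu_t$ is nondecreasing within $[-\epsilon,\epsilon]$, with steps $o(1)$. Comparison with a Riemann sum gives
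$$\sum\frac{b_t}{\rho_t}(\mu_t-\mu_{t-1})\le\int_{-\epsilon}^{\epsilon}\frac{\max(x,\beta)}{1+x}\,dx+o(1)\le h(\epsilon)+2\beta+o(1).$$
Summing (13) now yields
$$s\big(h(\epsilon)+2\beta+o(1)\big)\ge(r-1-\nu/2-o(1))\ln T.$$
For small $\beta$ and large $T$, this contradicts the assumption on $s$. ∎

**Remark 3.** For examples fixed in advance, $O(r/\epsilon^2)$ columns give $\|M_T\|\le\epsilon$ with probability $0.99$, however large $T$ is. The factor $\ln T$ is therefore the price of adaptivity. The attack has $\gamma_T\le(r-1)\ln T$ for large $T$, so it also shows that the coefficient $1/h(\epsilon)$ of $\Gamma$ in Theorem 1(b) cannot be lowered.

### 5.3. Loss of the Low-Rank Approximation Property

For a fixed kernel matrix and a constant number of landmarks, Theorem 1 of Zhang & Liao (2019) gives a constant error ratio between $K_{\rm sk}$ and $K_{\rm mod}$ with $s=O(\sqrt T)$. We show that this has no adaptive counterpart, even with a different decoder.

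**Theorem 3** (Frobenius Lower Bound). *Let $T=2n+2$ with $n\ge40s$, and draw the rows from any distribution on $\mathbb R^s$. Use the linear kernel, with the first two examples as landmarks. There is an adaptive adversary with $\kappa(x_t,x_t)\le3$ such that every estimate $\widetilde K$ computed from $S_T$, $C_{\rm m}$ and the whole history of $\Phi_{\rm pp},\Phi_{\rm pm}$ satisfies, with probability at least $0.47$,*
$$\|\widetilde K-K_T\|_{\rm F}^2\ge\frac{n^2}{80s}\ge\frac n{960s}\|K_{\rm mod}-K_T\|_{\rm F}^2.$$

*Proof.* Take orthonormal vectors $a,a',b,b',e_1,\dots,e_n$ and a uniform sign vector $\sigma\in\{\pm1\}^n$. Present
$$x_1=a,\qquad x_2=b,\qquad x_{2+i}=\sigma_i(a+a')+e_i\quad(i\le n).$$
Let $S'$ consist of rows $3,\dots,n+2$ of the sketch matrix, and let $\Pi$ project onto its column space. Since $\mathbb E\|\Pi\sigma\|^2\le s$, we have $\|\Pi\sigma\|^2\le20s$ with probability at least $0.95$. Assume this event, and put $c=(20s)^{-1/2}$.

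The adversary flips a fair coin $j\in\{0,1\}$ and presents $n$ copies of $x^{(j)}$, where
$$x^{(0)}=b+c\sum_i(\Pi\sigma)_ie_i+\beta_0b',\qquad x^{(1)}=b+ca'+\beta_1b',$$
and $\beta_0,\beta_1$ make both squared norms equal to $2$.

The resulting kernel matrices $K^{(1)}$ and $K^{(0)}$ differ only in the block between the two groups of $n$ examples, by $c(I-\Pi)\sigma\mathbf 1^\top$, and in its transpose. Since $S'^\top(I-\Pi)=0$, all inputs of the decoder are the same for both values of $j$. However,
$$\|K^{(1)}-K^{(0)}\|_{\rm F}^2=2nc^2\big(n-\|\Pi\sigma\|^2\big)\ge\frac{n^2}{20s}.$$
Thus $\widetilde K$ has squared error at least $n^2/(80s)$ for at least one value of $j$.

It remains to bound the benchmark. The rows of $C_{\rm m}$ are $(1,0)$, $(0,1)$, the $n$ rows $(\sigma_i,0)$, and $n$ copies of $(0,1)$. Take
$$F=\begin{pmatrix}2&jc\\jc&2\end{pmatrix}.$$
The squared error of $C_{\rm m}FC_{\rm m}^\top$ is $n$ within the first group, zero within the second, and at most $2n$ between them. At most $4T$ entries involve a landmark, and each has error at most $1$. Hence $\|K_{\rm mod}-K_T\|_{\rm F}^2\le3n+4T\le12n$. ∎

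**Remark 4.** This adversary inspects the sketch matrix only once. It could also recover that matrix from the sketches: with frozen landmarks, the increment of $\Phi_{\rm pm}$ is the outer product of $\xi_t$ and the newest row of $C_{\rm m}$.

### 5.4. Complexity Analysis

Theorem 1 requires no change to the update rules. With explicit features, updating $Z_t$ takes $O(d\cdot\operatorname{nnz}(\varphi_t))$ operations, compared with $O(s\cdot\operatorname{nnz}(\varphi_t))$ for dense rows. With a general kernel, updating $\Phi_{\rm pp}$ after $N$ sketched examples takes $N+1$ kernel evaluations and $O(d(N+s))$ further operations. Those examples must be stored, and our results do not remove this cost. Zhang & Liao (2019) limit it by sketching only periodically. Theorem 1 covers the sketched subsequence under any skipping rule that is decided before $\xi_t$ is drawn: set $\varphi_t=0$ at skipped rounds.

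## 6. Conclusion

One fresh sparse row per round protects the spectral content of an incremental kernel sketch from an adversary who sees the entire past. The sketch size is governed by the information gain, and in fixed dimension the threshold is $(r-1)\ln T/(\epsilon-\ln(1+\epsilon))$. The same randomness does not protect relative Frobenius error at any sublinear size. It remains open whether $O(\epsilon^{-1}\ln(s/\delta))$ nonzeros per row suffice against adaptive adversaries.
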